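\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\hadj}{h_{\mathrm{adj}}}
\newcommand{\cL}{\mathcal L}

\title{Discrete total variation under the multinomial:\\
an elementary proof of the variance expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be the counts of $N$ observations in $n$ equally likely bins, and let
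$d=\sum_{i<n}|X_{i+1}-X_i|$. Bani\'c and Elezovi\'c proved that, for fixed $n\ge5$,
\[
  \frac{\Var(d)}N=\alpha(n)-\frac{\beta(n)}N+\frac{\gamma(n)}{N^2}+o(N^{-2}),
\]
with the first two terms valid for $n\ge3$. Their proof pairs a bivariate Edgeworth expansion with
singular Fourier kernels. We give a short proof by telescoping sums and Stirling's formula. The hard
term, the product moment of two adjacent differences, is written exactly through one multinomial
coefficient and one signed probability of a tie, and that probability satisfies a three-term
recurrence. The proof covers every $n\ge3$ with remainder $O(N^{-3})$. It also evaluates $\gamma(n)$
in closed form, which proves the conjecture $a_\triangle=\frac1{32}-\frac{4\sqrt3}{243}$ of Bani\'c
and Elezovi\'c.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Place $N$ observations independently and uniformly in $n$ ordered bins, with counts
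$X_1,\dots,X_n$. The \emph{edges} are the differences $D_j=X_{j+1}-X_j$, and the \emph{discrete
total variation} is $d=\sum_{j=1}^{n-1}|D_j|$. Its variance depends on three moments: $\E|D_1|$, the
disjoint moment $\E|D_1D_3|$, and the adjacent moment $\E|D_1D_2|$. The last is the difficult one,
because $|D_1D_2|$ has kinks where two counts are tied. In this paper we compute the two product
moments by adding one observation at a time. Away from ties their mean increments are constant, so
only a one-dimensional sum over the ties remains.

The leading term of $\Var(d)$ comes from the normal theory of Hoel~\cite{hoel} and
Kamat~\cite{kamat}. Bani\'c and Elezovi\'c expanded the mean in~\cite{p1} and the variance
in~\cite{p2}. They obtain the disjoint moment from products of Bessel series. They write the adjacent
moment as a finite-part integral over a torus, localize it at three saddles, and insert an Edgeworth
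expansion whose remainder is controlled together with its derivatives. This leaves a constant
$a_\triangle$ in the third coefficient, whose value is conjectured from numerical evidence
\cite[Conjecture~7.7]{p2}. We know of no other proof of the expansion. The sequel~\cite{p5} imports
it and keeps the conjecture as a hypothesis, and Elezovi\'c~\cite{sparse} studies the different
regime of fixed~$N$.

\medskip\noindent\textbf{Main results.} Throughout, $n$ is fixed and implied constants may depend
on it. For $n\ge3$ we prove (Theorem~\ref{thm:main})
\begin{equation}\label{eq:main}
  \frac{\Var(d)}N=\alpha(n)-\frac{\beta(n)}N+\frac{\gamma(n)+\omega_n(N)}{N^2}+O(N^{-3}),
\end{equation}
where
\begin{equation}\label{eq:coeffs}
\begin{aligned}
  \alpha(n)&=\frac{2(n-1)}n\Bigl(1-\frac2\pi\Bigr)
     +\frac{4(n-2)}n\Bigl(\frac{\sqrt3-2}\pi+\frac16\Bigr),\\
  \beta(n)&=-\frac{(n-2)(n+1)}{2\pi n}+\frac{4\sqrt3\,(n-2)}{9\pi},\\
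  \gamma(n)&=-\frac{n(n+1)}{32\pi}-\frac{8\sqrt3\,n(n-2)}{243\pi}+\frac{n-1}{8\pi n},\\
  \omega_3(N)&=\frac{8\sqrt3}{9\pi}\cos\frac{2\pi N}3,\qquad
  \omega_4(N)=\frac{(-1)^N}{2\pi},\qquad \omega_n(N)=0\quad(n\ge5).
\end{aligned}
\end{equation}
This contains Theorems~7.1 and~7.6 of~\cite{p2}, where the closed forms of the third coefficient
are conditional on the conjecture. On the way we reprove the two other main statements of that
paper: the disjoint covariance $-1/(\pi n)$ (Theorem~\ref{thm:disjoint}) and the adjacent constant
$a_*=-2\sqrt3/(9\pi)$ (Theorem~\ref{thm:adjacent}). The conjecture itself is
Corollary~\ref{cor:conj}. We obtain $a_*$ in one piece, so its division in~\cite{p2} into a smooth
part and a lattice part does not arise.

No result of \cite{p1,p2,p5,sparse} is assumed, but several ideas are borrowed. The decomposition of
the variance and the conditioning on block totals are those of~\cite{p2}. The treatment of the mean
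by binomial averaging follows \cite[Lemma~5.1]{p1}, and~\cite{p1} also uses central trinomial
coefficients and a three-term recurrence for the mean. Computing a mean increment from ties is the
familiar discrete form of Tanaka's formula. It is used for a single edge in
\cite[Lemma~3.1]{sparse}, and \cite[Proposition~5.1]{sparse} has a symmetrization close to our
\eqref{eq:range}. The telescoping for the simple walk goes back to de~Moivre (see~\cite{dz}).
Identity~\eqref{eq:certificate} is an instance of creative telescoping~\cite{zeilberger}, and
Lemma~\ref{lem:stability} is a standard discrete Wronskian argument. The new steps are the exact
formula of Theorem~\ref{thm:exact} and its evaluation through Proposition~\ref{prop:rec}.

\section{Preliminaries: the simple walk and binomial averages}

We use Stirling's formula in the form
$m!=\sqrt{2\pi m}\,(m/e)^m\exp\bigl(\frac1{12m}+O(m^{-3})\bigr)$.

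\subsection{The simple walk}

Let $S_m$ be the symmetric $\pm1$ walk, and put $s_m(y)=\Prob(S_m=y)$ and $g(m)=\E|S_m|$. For
$m\ge1$,
\begin{equation}\label{eq:walk}
  s_m(y)=\tfrac12\bigl[s_{m-1}(y-1)+s_{m-1}(y+1)\bigr],\qquad
  y\,s_m(y)=\tfrac m2\bigl[s_{m-1}(y-1)-s_{m-1}(y+1)\bigr].
\end{equation}
Both identities come from conditioning on the last step. For the second, note that the $m$ steps
contribute equally to $\E[S_m;S_m=y]$. Also $s_m(0)=0$ for odd $m$, and by Stirling's formula
\begin{equation}\label{eq:return}
  s_m(0)=\sqrt{\frac2{\pi m}}\,\exp\Bigl(-\frac1{4m}+O(m^{-3})\Bigr)\qquad(m\text{ even}).
\end{equation}

\begin{lemma}[Mean absolute position]\label{lem:g}
For $m\ge1$ put $\sigma_m=s_{m-1}(0)+s_{m-1}(1)$. Then $g(m)=m\sigma_m$,
$g(m+1)-g(m-1)=\sigma_m$, and
\begin{equation}\label{eq:g}
  g(m)=\sqrt{\frac{2m}\pi}\,\exp\Bigl(-\frac{(-1)^m}{4m}+O(m^{-3})\Bigr).
\end{equation}
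\end{lemma}

\begin{proof}
Summing the second identity of \eqref{eq:walk} over $y\ge1$ gives $g(m)=m\sigma_m$. The mean
increment of $|S_m|$ is $1$ at the origin and $0$ elsewhere, so $g(m+1)-g(m)=s_m(0)$. Since
$s_m(0)=s_{m-1}(1)$, the second claim follows. For even $m$ we have $g(m)=m\,s_m(0)$, and
\eqref{eq:return} gives \eqref{eq:g}. For odd $m$ use $g(m)=g(m+1)$ and
$\frac12\log(1+\frac1m)-\frac1{4(m+1)}=\frac1{4m}+O(m^{-3})$.
\end{proof}

\subsection{Averaging over a binomial total}

\begin{lemma}[Binomial averaging]\label{lem:avg}
Fix $0<\theta<1$, $\nu\le1$, and a periodic sequence $a(k)$ with mean $\bar a$. Let
$K\sim\Bin(N,\theta)$, $\mu=N\theta$ and $q=1-\theta$. Then
\[
  \E[a(K)K^\nu;K\ge1]=\bar a\,\mu^\nu\Biggl[1+\binom\nu2\frac q\mu
  +\binom\nu3\frac{q(2q-1)}{\mu^2}+\binom\nu4\frac{3q^2}{\mu^2}\Biggr]+O(N^{\nu-3}).
\]
In particular, a remainder $O(k^\nu)$ averages to $O(N^\nu)$.
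\end{lemma}

\begin{proof}
Put $Z=K/\mu-1$. The event $Z<-\frac12$ has exponentially small probability by Chernoff's bound, and
all quantities below are $O(N)$ on it. Off this event Taylor's formula gives
$K^\nu=\mu^\nu\bigl[\sum_{j=0}^5\binom\nu jZ^j+O(Z^6)\bigr]$.

The sequence $a(k)-\bar a$ is a linear combination of sequences $z^k$, with $z\ne1$ a root of unity.
For such $z$ we have $|q+\theta z|<1$, so $\E[z^KK^j]=(z\frac{d}{dz})^j(q+\theta z)^N$ is
exponentially small. Hence $a(K)$ may be replaced by $\bar a$ in the polynomial part. Now insert the
binomial moments $\E Z=0$, $\E Z^2=q/\mu$, $\E Z^3=q(2q-1)/\mu^2$, $\E Z^4=3q^2/\mu^2+O(N^{-3})$ and
$\E Z^5,\,\E Z^6=O(N^{-3})$.
\end{proof}

\section{Variance decomposition and the per-edge term}

We have $\E D_j^2=2N/n$, since $D_j$ is a sum of $N$ independent centered terms of variance $2/n$.
Among the ordered pairs of distinct edges, $2(n-2)$ share a bin and $(n-2)(n-3)$ do not. The bins
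are exchangeable, so
\begin{equation}\label{eq:decomp}
  \Var(d)=\frac{2(n-1)N}n+2(n-2)\E|D_1D_2|+(n-2)(n-3)\E|D_1D_3|-(n-1)^2(\E|D_1|)^2,
\end{equation}
where a term with coefficient zero is omitted.

Following~\cite{p2}, define two \emph{skeletons}. Let $\hadj(\ell)$ be the value of $\E|D_1D_2|$
for $\ell$ observations in three bins, and let $h(m)$ be the value of $\E|D_1D_3|$ for $m$
observations in four bins. Conditioning on the total of the first two, three or four bins gives
\begin{equation}\label{eq:mix}
  \E|D_1|=\E g(K),\qquad \E|D_1D_2|=\E\hadj(L),\qquad \E|D_1D_3|=\E h(M),
\end{equation}
with $K\sim\Bin(N,\frac2n)$, $L\sim\Bin(N,\frac3n)$ and $M\sim\Bin(N,\frac4n)$.

\begin{proposition}[Squared mean of an edge]\label{prop:edge}
For $n\ge3$,
\begin{equation}\label{eq:edge}
  (\E|D_1|)^2=\frac{4N}{\pi n}-\frac{n-2}{2\pi n}-\frac{n^2-4n-4}{32\pi nN}+O(N^{-2}).
\end{equation}
\end{proposition}

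\begin{proof}
By \eqref{eq:g},
$g(k)=\sqrt{2/\pi}\,\bigl[k^{1/2}-\frac14(-1)^kk^{-1/2}+\frac1{32}k^{-3/2}+O(k^{-5/2})\bigr]$.
Lemma~\ref{lem:avg} gives
\[
  \E g(K)=\sqrt{\frac{2\mu}\pi}\Bigl[1-\frac q{8\mu}+\frac{q^2-8q+4}{128\mu^2}+O(N^{-3})\Bigr].
\]
The square is $\frac{2\mu}\pi-\frac q{2\pi}+\frac{q^2-4q+2}{16\pi\mu}+O(N^{-2})$. Put $\mu=2N/n$ and
$q=1-2/n$.
\end{proof}

\section{The disjoint-pair term}

\begin{proposition}[The disjoint skeleton as a product]\label{prop:h}
For $m\ge1$, $h(m)=\frac12\,g(m)\,g(m-1)$.
\end{proposition}

\begin{proof}
With four bins, $(D_1,D_3)$ performs a simple random walk on $\mathbb Z^2$ as observations are
added. At the point $(x,y)$ the mean increment of $|xy|$ is
$\frac12|y|\,\mathbf 1_{x=0}+\frac12|x|\,\mathbf 1_{y=0}$. The rotated coordinates $D_3\pm D_1$ are
independent simple walks, so $\Prob(D_1=0,D_3=y)=s_m(y)^2$ after $m$ observations. Multiplying the
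two identities \eqref{eq:walk}, we find
\[
  h(m+1)-h(m)=2\sum_{y\ge1}y\,s_m(y)^2
  =\frac m2\sum_{y\ge1}\bigl[s_{m-1}(y-1)^2-s_{m-1}(y+1)^2\bigr]=\frac m2\,\sigma_m^2,
\]
because one of $s_{m-1}(0)$ and $s_{m-1}(1)$ vanishes. By Lemma~\ref{lem:g} the right side equals
$\frac12g(m)[g(m+1)-g(m-1)]$. The claim follows by induction from $h(1)=0=g(0)$.
\end{proof}

\begin{theorem}[Disjoint moment and covariance]\label{thm:disjoint}
For $n\ge4$,
\begin{equation}\label{eq:disjoint}
  \E|D_1D_3|=\frac{4N}{\pi n}-\frac1{2\pi}-\frac n{32\pi N}
  +\mathbf 1_{n=4}\,\frac{(-1)^N}{4\pi N}+O(N^{-2}).
\end{equation}
Consequently $\Cov(|D_1|,|D_3|)=-\frac1{\pi n}-\frac{n+1}{8\pi nN}
+\mathbf 1_{n=4}\frac{(-1)^N}{4\pi N}+O(N^{-2})$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:h} and \eqref{eq:g},
\[
  h(m)=\frac{\sqrt{m(m-1)}}\pi\exp\Bigl(\frac{(-1)^m}{4m^2}+O(m^{-3})\Bigr)
  =\frac1\pi\Bigl(m-\frac12-\frac1{8m}+\frac{(-1)^m}{4m}\Bigr)+O(m^{-2}).
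\]
For $n=4$ we have $M=N$ in \eqref{eq:mix}, and for $n\ge5$ we apply Lemma~\ref{lem:avg}. Subtracting
\eqref{eq:edge} gives the covariance.
\end{proof}

\begin{remark}[The cumulant form]
For $n\ge5$, the covariance is also given in~\cite{p2} as $\kappa_{2,2}P_0+O(1/N)$. Here
$\kappa_{2,2}$ is the joint fourth cumulant of $(D_1,D_3)$, and $P_0$ is the probability that
$D_1=D_3=0$ after $N-1$ observations. This form follows too. No observation moves both edges, so
each contributes $-(2/n)^2$ to the cumulant, and $\kappa_{2,2}=-4N/n^2$. With
$M'\sim\Bin(N-1,\frac4n)$, formula \eqref{eq:return} and Lemma~\ref{lem:avg} give
$P_0=\E[s_{M'}(0)^2]=\frac n{4\pi N}+O(N^{-2})$.
\end{remark}

\section{Adjacent pairs: two exact identities}\label{sec:exact}

In this section and the next there are three bins, and $\Prob_\ell$, $\E_\ell$ refer to $\ell$
observations.

\subsection{Tie probabilities}

Put
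\[
  t_\ell(k)=\Prob_\ell(X_1=X_2=k)=\frac{\ell!\;3^{-\ell}}{k!^2\,(\ell-2k)!},\qquad
  p_r=\frac{(3r)!}{r!^3\,27^r},\qquad \tau_\ell=\Prob_\ell(X_1=X_2=X_3),
\]
with $t_\ell(k)=0$ unless $0\le2k\le\ell$. Thus $\tau_{3r}=t_{3r}(r)=p_r$, and $\tau_\ell=0$ if
$3\nmid\ell$. Writing $j=\ell-2k$ for the third count, we read off from the factorials that
\begin{equation}\label{eq:ratios}
\begin{gathered}
  \ell\,t_{\ell-1}(k)=3j\,t_\ell(k),\qquad
  \ell(\ell-1)\,t_{\ell-2}(k)=9j(j-1)\,t_\ell(k),\\
  \ell(\ell-1)\,t_{\ell-2}(k-1)=9k^2\,t_\ell(k).
\end{gathered}
\end{equation}
In particular $t_{3r-1}(r)=p_r$ for $r\ge1$.

Let $\varepsilon_\ell(k)=1$ if $3k\ge\ell$, and $\varepsilon_\ell(k)=-1$ otherwise. Define
\[
  u_\ell=\sum_k t_{\ell-1}(k),\qquad w_\ell=\sum_k\varepsilon_\ell(k)\,t_{\ell-1}(k).
\]
For $\ell\ge1$ these are a tie probability and its signed version:
\[
  u_\ell=\Prob_{\ell-1}(X_1=X_2)>0,\qquad
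  w_\ell=\Prob_{\ell-1}(X_1=X_2>X_3)-\Prob_{\ell-1}(X_1=X_2\le X_3).
\]
Since $\varepsilon_\ell(k)-\varepsilon_{\ell+1}(k)=2\cdot\mathbf 1_{3k=\ell}$, we have
\begin{equation}\label{eq:shift}
  \sum_k\varepsilon_\ell(k)\,t_\ell(k)=w_{\ell+1}+2\tau_\ell,\qquad
  \sum_k\varepsilon_\ell(k)\,t_{\ell-2}(k)=w_{\ell-1}-2\tau_{\ell-1},
\end{equation}
for $\ell\ge0$ and $\ell\ge2$ respectively.

\subsection{The adjacent skeleton through the range}

\begin{theorem}[Exact formula for $\hadj$]\label{thm:exact}
For $\ell\ge1$ and $r=\lceil\ell/3\rceil$,
\begin{equation}\label{eq:exact}
  \hadj(\ell)=\frac\ell9+4r^2p_r+\frac23\,\ell\,w_\ell .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1 (symmetrization).} Let $R=\max_iX_i-\min_iX_i$. Then
$|X_1-X_2|+|X_2-X_3|+|X_3-X_1|=2R$. Squaring and taking expectations gives
\begin{equation}\label{eq:range}
  2\ell+6\hadj(\ell)=4\E_\ell R^2 .
\end{equation}

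\emph{Step 2 (one more observation).} A new observation raises $R^2$ by $2R+1$ if it falls in a
largest bin. It lowers $R^2$ by $2R-1$ if it falls in a strictly smallest bin. Otherwise it leaves
$R^2$ unchanged. The mean increment of $R^2$ is therefore
\[
\begin{array}{c|c|c|c}
  \text{no tie}&\text{only the top two tied}&\text{only the bottom two tied}&\text{all tied}\\\hline
  \rule{0pt}{2.6ex}\frac23&\frac23+\frac13(2R+1)&\frac23+\frac13(2R-1)&1
\end{array}
\]
In all four cases this equals $\frac23-\frac23\mathbf 1_{R=0}$, plus $\frac13|2(k-j)+1|$ for each
tied pair, where $k$ is the common count of the pair and $j=\ell-2k$. Moreover
$|2(k-j)+1|=\varepsilon_\ell(k)(\ell+1-3j)$. The three pairs contribute equally, so
\eqref{eq:ratios} and \eqref{eq:shift} give, for $\ell\ge0$,
\begin{align*}
  \E_{\ell+1}R^2-\E_\ell R^2
  &=\tfrac23-\tfrac23\tau_\ell
    +\sum_k\varepsilon_\ell(k)\bigl[(\ell+1)t_\ell(k)-\ell\,t_{\ell-1}(k)\bigr]\\
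  &=\tfrac23+(\ell+1)w_{\ell+1}-\ell\,w_\ell+\tfrac23(3\ell+2)\tau_\ell .
\end{align*}

\emph{Step 3 (summation).} The last term vanishes unless $\ell=3i$. Since
$9(i+1)^2p_{i+1}=(3i+1)(3i+2)p_i$, it then equals
\[
  \tfrac23(9i+2)p_i=6(i+1)^2p_{i+1}-6i^2p_i .
\]
So the increments telescope, and $\E_\ell R^2=\frac23\ell+\ell w_\ell+6r^2p_r$. Substitute this in
\eqref{eq:range}.
\end{proof}

For example, $p_1=\frac29$ and $(w_1,w_2,w_3)=(-1,-\frac13,\frac19)$. Formula \eqref{eq:exact} gives
$\hadj(\ell)=\frac13,\frac23,\frac{13}9$ for $\ell=1,2,3$, as does direct enumeration.

\subsection{A recurrence for the signed tie probability}

The numbers $3^{\ell-1}u_\ell$ are the central trinomial coefficients. Their classical recurrence
is $\cL u=0$, where
\[
  (\cL e)_\ell=3\ell\,e_{\ell+1}-(2\ell-1)\,e_\ell-(\ell-1)\,e_{\ell-1}\qquad(\ell\ge2).
\]
The signed sum satisfies the same recurrence up to a term from the point where the sign changes.

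\begin{proposition}[Recurrence]\label{prop:rec}
For $\ell\ge2$ we have $(\cL u)_\ell=0$ and
\begin{equation}\label{eq:rec}
  (\cL w)_\ell=
  \begin{cases}
    -10\,r\,p_r,&\ell=3r,\\
    2\,r\,p_r,&\ell=3r+1,\\
    \frac83(3r+1)\,p_r,&\ell=3r+2.
  \end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Since $(\ell-j)^2=4k^2$, we have $\ell^2-(2\ell-1)j-3j(j-1)=4k^2-4j(j-1)$. Multiply by
$3t_\ell(k)/\ell$ and use \eqref{eq:ratios}:
\begin{equation}\label{eq:certificate}
  3\ell\,t_\ell(k)-(2\ell-1)\,t_{\ell-1}(k)-(\ell-1)\,t_{\ell-2}(k)
  =\tfrac43(\ell-1)\bigl[t_{\ell-2}(k-1)-t_{\ell-2}(k)\bigr].
\end{equation}
Summing over $k$ gives $\cL u=0$. Summing with the weights $\varepsilon_\ell(k)$ gives, by
\eqref{eq:shift},
\[
  (\cL w)_\ell+6\ell\,\tau_\ell+2(\ell-1)\,\tau_{\ell-1}
  =\tfrac83(\ell-1)\,t_{\ell-2}\bigl(\lceil\ell/3\rceil-1\bigr).
\]
By \eqref{eq:ratios}, the right side equals $8rp_r$ for $\ell=3r$ and for $\ell=3r+1$. It equals
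$\frac83(3r+1)p_r$ for $\ell=3r+2$. The $\tau$-terms on the left are $18rp_r$, $6rp_r$ and $0$
respectively.
\end{proof}

\section{Adjacent pairs: evaluation of the constants}

To expand $w_\ell$ we exhibit an approximate solution of \eqref{eq:rec}. Two short lemmas show that
this suffices. The first excludes a multiple of the homogeneous solution $u$, and the second bounds
the error.

\subsection{Selecting the solution}

\begin{lemma}[The signs balance]\label{lem:balance}
As $\ell\to\infty$, $\sqrt\ell\,u_\ell\to\sqrt{3/(4\pi)}$ and $\sqrt\ell\,w_\ell\to0$.
\end{lemma}

\begin{proof}
We have $u_{\ell+1}=\E s_K(0)$ with $K\sim\Bin(\ell,\frac23)$, so the first limit follows from
\eqref{eq:return} and Lemma~\ref{lem:avg}. For each real $x$, Stirling's formula gives
\[
  f_\ell(x):=\ell\;t_\ell\bigl(\lfloor\ell/3\rfloor+\lceil x\sqrt\ell\,\rceil\bigr)
  \longrightarrow f(x):=\frac{3\sqrt3}{2\pi}\,e^{-9x^2}.
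\]
Also $\int f_\ell=\sqrt\ell\,u_{\ell+1}\to\sqrt{3/(4\pi)}=\int f$. Nonnegative functions that
converge pointwise, and whose integrals converge to the finite integral of the limit, converge in
$L^1$ (Scheff\'e's lemma). Hence
$\sqrt\ell\,w_{\ell+1}=\int\sgn(x)f_\ell(x)\,dx\to\int\sgn(x)f(x)\,dx=0$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
If $e_\ell=o(\ell^{-1/2})$ and $(\cL e)_\ell=O(\ell^{-3})$, then $e_\ell=O(\ell^{-3})$.
\end{lemma}

\begin{proof}
Put $J_\ell=\ell\,(e_{\ell+1}u_\ell-e_\ell u_{\ell+1})$. Since $\cL u=0$ and
$u_\ell\asymp\ell^{-1/2}$,
\[
  3J_\ell+J_{\ell-1}=u_\ell(\cL e)_\ell-e_\ell(\cL u)_\ell=O(\ell^{-7/2}).
\]
Thus $|J_\ell|\le\frac13|J_{\ell-1}|+O(\ell^{-7/2})$, and $J_\ell=O(\ell^{-7/2})$ by induction.
Therefore
\[
  \frac{e_{\ell+1}}{u_{\ell+1}}-\frac{e_\ell}{u_\ell}
  =\frac{J_\ell}{\ell\,u_\ell u_{\ell+1}}=O(\ell^{-7/2}).
\]
As $e_\ell/u_\ell\to0$, summation from $\ell$ to $\infty$ gives $e_\ell/u_\ell=O(\ell^{-5/2})$.
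\end{proof}

\subsection{The expansion of the skeleton}

\begin{theorem}[Adjacent skeleton]\label{thm:adjacent}
As $\ell\to\infty$,
\[
  \hadj(\ell)=\Bigl(\frac{2\sqrt3}{3\pi}+\frac19\Bigr)\ell-\frac{2\sqrt3}{9\pi}
  +\frac1\ell\Bigl(-\frac{4\sqrt3}{81\pi}+\frac{4\sqrt3}{9\pi}\cos\frac{2\pi\ell}3\Bigr)
  +O(\ell^{-2}).
\]
\end{theorem}

\begin{proof}
We write a sequence of period $3$ as the triple of its values at $\ell\equiv0,1,2\pmod3$.

\emph{Step 1 (the right side of the recurrence).} Stirling's formula gives
\begin{equation}\label{eq:p}
  2r\,p_r=\frac{\sqrt3}\pi\exp\Bigl(-\frac2{9r}+O(r^{-3})\Bigr).
\end{equation}
For $\ell=3r+i$ with $i\in\{0,1,2\}$, the exponential is
$1-\frac2{3\ell}+\frac{2-6i}{9\ell^2}+O(\ell^{-3})$. The three values in \eqref{eq:rec} are $2rp_r$
times $-5$, $1$ and $4(\ell-1)/(\ell-2)$. Hence
\begin{equation}\label{eq:source}
  \frac\pi{\sqrt3}\,\cL w=(-5,1,4)+\frac{(10,-2,4)}{3\ell}+\frac{(-10,-4,8)}{9\ell^2}+O(\ell^{-3}).
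\end{equation}

\emph{Step 2 (an approximate solution).} Let $v=\xi/\ell+\eta/\ell^2+\zeta/\ell^3$, where
$\xi,\eta,\zeta$ have period $3$. Write $\xi^\pm_\ell=\xi_{\ell\pm1}$ and
$T\xi=3\xi^+-2\xi-\xi^-$. Expanding the powers of $\ell\pm1$ gives
\[
  \cL v=T\xi+\frac{T\eta+(\xi-3\xi^+)}\ell
  +\frac{T\zeta+3\xi^++(\eta-6\eta^+-\eta^-)}{\ell^2}+O(\ell^{-3}).
\]
Choose
\[
  \xi=\tfrac13(1,-5,-2),\qquad\eta=\tfrac1{27}(10,-17,-17),\qquad\zeta=\tfrac19(0,-5,-7).
\]
Then $T\xi=(-5,1,4)$, and the two numerators are, term by term,
\begin{align*}
  (-2,-1,3)+\tfrac13(16,1,-5)&=\tfrac13(10,-2,4),\\
  \tfrac19(-8,-11,19)+(-5,-2,1)+\tfrac19(43,25,-20)&=\tfrac19(-10,-4,8).
\end{align*}
These agree with \eqref{eq:source}. So $e=\frac\pi{\sqrt3}w-v$ satisfies $\cL e=O(\ell^{-3})$, and
$e_\ell=o(\ell^{-1/2})$ by Lemma~\ref{lem:balance}. Lemma~\ref{lem:stability} now gives
\begin{equation}\label{eq:w}
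  w_\ell=\frac{\sqrt3}\pi\Bigl(\frac{\xi_\ell}\ell+\frac{\eta_\ell}{\ell^2}\Bigr)+O(\ell^{-3}).
\end{equation}

\emph{Step 3 (substitution).} In \eqref{eq:exact} we have $3r=\ell+\delta_\ell$ with
$\delta=(0,2,1)$. Put $c=\frac{2\sqrt3}{3\pi}$. By \eqref{eq:p} and \eqref{eq:w},
\[
  4r^2p_r=c\Bigl(\ell+\delta_\ell-\frac23+\frac2{9\ell}\Bigr)+O(\ell^{-2}),\qquad
  \frac23\,\ell\,w_\ell=c\Bigl(\xi_\ell+\frac{\eta_\ell}\ell\Bigr)+O(\ell^{-2}).
\]
Finally, $\delta_\ell-\frac23+\xi_\ell=-\frac13$ for every $\ell$, and
$\frac29+\eta=\frac1{27}(16,-11,-11)=-\frac2{27}+\frac23\cos\frac{2\pi\ell}3$.
\end{proof}

\begin{corollary}[The conjectured constant]\label{cor:conj}
Let $b_i$ be the coefficient of $1/\ell$ in $\hadj(\ell)$ on the class $\ell\equiv i\pmod3$, and put
$a_\triangle=\frac1{32}+\frac\pi9(b_0+b_1+b_2)$, as in \cite[Definition~7.4]{p2}. Then
$a_\triangle=\frac1{32}-\frac{4\sqrt3}{243}$.
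\end{corollary}

\begin{proof}
By Theorem~\ref{thm:adjacent}, $b_0+b_1+b_2=-4\sqrt3/(27\pi)$.
\end{proof}

\section{Synthesis of the three terms}

\begin{theorem}[Variance expansion]\label{thm:main}
For every fixed $n\ge3$, the expansion \eqref{eq:main} holds as $N\to\infty$, with the coefficients
\eqref{eq:coeffs}.
\end{theorem}

\begin{proof}
Insert Theorem~\ref{thm:adjacent} in \eqref{eq:mix}, using $L=N$ for $n=3$ and Lemma~\ref{lem:avg}
for $n\ge4$:
\begin{equation}\label{eq:adjacent}
  \E|D_1D_2|=\Bigl(\frac{2\sqrt3}\pi+\frac13\Bigr)\frac Nn-\frac{2\sqrt3}{9\pi}
  -\frac{4\sqrt3\,n}{243\pi N}+\mathbf 1_{n=3}\,\frac{4\sqrt3}{9\pi N}\cos\frac{2\pi N}3+O(N^{-2}).
\end{equation}
Now substitute \eqref{eq:edge}, \eqref{eq:disjoint} and \eqref{eq:adjacent} in \eqref{eq:decomp}.
Since $(n-1)^2-(n-2)(n-3)=(n-1)+2(n-2)$, the coefficient of $N$ is
\[
  \frac{n-1}n\Bigl(2-\frac4\pi\Bigr)
  +\frac{2(n-2)}n\Bigl(\frac{2\sqrt3}\pi+\frac13-\frac4\pi\Bigr)=\alpha(n).
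\]
Since $(n-1)^2-n(n-3)=n+1$, the constant term is
\[
  -\frac{4\sqrt3\,(n-2)}{9\pi}+\frac{(n-2)\bigl[(n-1)^2-n(n-3)\bigr]}{2\pi n}=-\beta(n).
\]
The non-oscillating part of the coefficient of $1/N$ is
\[
  -\frac{8\sqrt3\,n(n-2)}{243\pi}+\frac{(n-1)^2(n^2-4n-4)-n^2(n-2)(n-3)}{32\pi n}=\gamma(n),
\]
because the second numerator equals $-n^2(n+1)+4(n-1)$. The oscillating terms of
\eqref{eq:adjacent} at $n=3$ and of \eqref{eq:disjoint} at $n=4$ each have multiplicity $2$ in
\eqref{eq:decomp}, and they give $\omega_n(N)/N$. The remainder is $O(N^{-2})$. Divide by $N$.
\end{proof}

\noindent\emph{Cyclic consequence.} The second-order coefficient for the cyclic statistic
$d+|X_1-X_n|$ is derived in \cite[Theorem~3.10]{p5} from the conjectured value of $a_\triangle$.
Corollary~\ref{cor:conj} makes that theorem unconditional.

\section{Small numbers of bins}

Only $n=2$ lies outside Theorem~\ref{thm:main}. There $d$ has the law of $|S_N|$, and \eqref{eq:g}
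gives
\[
  \Var(d)=N-g(N)^2=\Bigl(1-\frac2\pi\Bigr)N+\frac{(-1)^N}\pi-\frac1{4\pi N}+O(N^{-2}).
\]
For three and four bins, the exact values tabulated in \cite[\S8]{p2} provide an independent check.
At $N=80$ the three terms of \eqref{eq:main} give $0.592536$ for $n=3$ and $0.706645$ for $n=4$,
in agreement with that table.

\section*{Conclusion}

Both product moments in $\Var(d)$ are determined by what one more observation does at a tie. For
disjoint edges the increments sum to $\frac12g(m)g(m-1)$. For adjacent edges they sum to
\eqref{eq:exact}, whose one remaining sum is controlled by the recurrence \eqref{eq:rec}. Stirling's
formula and binomial averaging then give $\alpha(n)$, $\beta(n)$ and $\gamma(n)$ together, all in
closed form.

\end{document}
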